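\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Hmon}{\mathcal H_{\mathrm{mon}}}
\newcommand{\crew}{c_{\mathrm{rew}}}
\newcommand{\cver}{c_{\mathrm{ver}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Block}{\textnormal{\textsc{Block}}}

\title{Optimal Generate-Rank-Verify:\\ The Exact Competitive Ratio of Search with Costly Verification}
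\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model can be made more reliable by sampling many responses, scoring them with an inexpensive reward model, and sending a few to an expensive verifier. Dughmi, Haghifam and Kalayci modeled this process as \emph{generative active search}. When the chance of passing verification is non-decreasing in the score, they gave a policy whose expected cost is at most $154$ times that of a policy that knows the instance, and they asked for the best constant. We show that it is $2$. More precisely, if a verification costs $\gamma$ times as much as a generation, the optimal ratio is exactly $2-1/(1+\gamma)$. It is attained by repeatedly verifying the best of about $1+\gamma$ fresh samples. A factor below $2$ also holds for every quantile of the cost, even against policies that see all future scores. Without monotonicity, the optimal ratio against the best score threshold is exactly $1+\ln(1+\gamma)$. Finally, we determine which assumptions can replace monotonicity. For every probabilistic concept class, the optimal ratio is $\Theta(\min\{\sigma,1+\gamma\})$, where $\sigma$ is a fractional star number. For classes closed under scaling, the best constant valid for all $\gamma$ lies between $\sigma$ and $\sigma+1$. With $d$ reward models, one of which determines the success probability monotonically, it is exactly $d+1$.
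\end{abstract}

\section{Introduction}

Strong results in mathematical reasoning and competitive programming often come from search at inference time: a system samples many solutions, ranks them, and checks only the most promising ones \cite{Cobbe,Li}. Both sampling and checking consume compute. A system that wants one certified solution must therefore divide its spending between enlarging the pool of candidates and verifying the candidates it already has.

The best division depends on the prompt. On some prompts correct responses are rare but the reward model recognizes them, so nearly all compute should go to generation. On others the scores are uninformative, and every sample should be verified. The system is not told which case it faces.

Dughmi, Haghifam and Kalayci \cite{DHK} formalized this problem and showed that the missing information costs only a constant factor. Their policy, ADAP, searches over geometrically growing generation and verification budgets. If the success probability is non-decreasing in the score, its expected cost is at most $154$ times the optimum for a known instance \cite[Theorem~4.2]{DHK}. To our knowledge this is the best previous bound. They list the optimal constant, multiple reward models, and richer inductive biases among their open directions.

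We therefore ask: exactly how much must a policy pay for not knowing the instance, and what property of the reward signal determines this price? We give an exact answer under monotonicity, and an answer up to absolute constants for every other class of success functions.

\subsection{Contributions}

Let $\crew$ be the cost of generating and scoring a response, let $\cver$ be the cost of verifying one, and let $\gamma=\cver/\crew$. Table~\ref{tab} compares our results with those of \cite{DHK}.

\begin{enumerate}[leftmargin=*]
\item \textbf{The exact ratio under monotonicity.} For every $\gamma>0$, the optimal competitive ratio is $2-1/(1+\gamma)$ (Theorem~\ref{thm:main}). The optimal policy, \Block, draws a batch of mean size $1+\gamma$, verifies its top candidate, and starts over. The lower bound covers all adaptive randomized policies, including those that know the score distribution.

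\item \textbf{A guarantee for every budget.} With batches of size $1+\lfloor\gamma\rfloor$, \Block{} is at least as likely to succeed within cost $2t$ as any policy is within cost $t$, for all $t$ at once. The competitor may know the instance and all future scores. For integer $\gamma$ the factor improves to the optimal $2-1/(1+\gamma)$ (Theorem~\ref{thm:dom}).

\item \textbf{The exact ratio without monotonicity.} With a different batch-size distribution, \Block{} is within $1+\ln(1+\gamma)$ of the best score threshold on every instance, and no policy has a better guarantee (Theorem~\ref{thm:free}).

\item \textbf{A characterization for all concept classes.} A probabilistic class admits a ratio bounded independently of $\gamma$ if and only if its \emph{fractional star number} $\sigma$ is finite (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Such a characterization was previously available for binary classes. Under two closure conditions the best constant is exactly $\sigma+1$ (Theorem~\ref{thm:cone}).
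\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & \cite{DHK} & This paper\\
\midrule
Monotone, expected cost & $\le154$ & $=2-1/(1+\gamma)$\\
Monotone, every quantile of the cost & -- & $\le 1+\gamma/(1+\lfloor\gamma\rfloor)<2$\\
No assumption, against the best threshold & -- & $=1+\ln(1+\gamma)$\\
Binary class & $\le6\min\{\mathfrak s_0,\gamma\}$ for $\gamma\ge1$ & $\le1+\min\{\mathfrak s_0,\gamma\}$\\
Any probabilistic class & a lower bound & $\Theta(\min\{\sigma,1+\gamma\})$\\
$d$ reward models, supremum over $\gamma$ & -- & $=d+1$\\
\bottomrule
\end{tabular}
\caption{Optimal competitive ratios. Here $\mathfrak s_0$ is the centered star number of \cite{DHK}.}
\label{tab}
\end{table}

\section{Problem Setup}\label{sec:setup}

We use the model of \cite{DHK}. Fix a prompt. A sampled response has an observable score in a space $\cZ$ and a hidden verifier label in $\{0,1\}$. One reward model corresponds to $\cZ=\R$, and $d$ reward models to $\cZ=\R^d$. We write $x_+=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$, and $\Delta(S)$ for the set of distributions on $S$. All functions are measurable.

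\subsection{Active Search}

\begin{definition}
An \emph{instance} is a pair $(h,\D)$, where $\D\in\Delta(\cZ)$ is the score distribution and $h:\cZ\to[0,1]$ is the success function. Candidates are independent. Each has a score $Z\sim\D$ and, given $Z$, a label distributed as $\mathrm{Bernoulli}(h(Z))$. We require $\E h(Z)>0$.
\end{definition}

\begin{definition}
A \emph{policy} $\A$ repeatedly takes one of two actions, chosen using its observations and private randomness. It can \textbf{generate} a candidate at cost $\crew>0$, which reveals the score and adds the candidate to a pool. It can \textbf{verify} a pooled candidate at cost $\cver>0$, which reveals the label and removes the candidate. The policy stops at the first label $1$. Its cost is
\[
J(\A;h,\D)=\crew N_{\rm rew}+\cver N_{\rm ver},
\]
where $N_{\rm rew}$ and $N_{\rm ver}$ count the two actions. The cost is infinite if no label $1$ is seen.
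\end{definition}

Every policy in this sense is sound, since it can only return a verified response. Let $J^\star(h,\D)=\inf_\A\E J(\A;h,\D)$ be the optimal expected cost when the instance is known. For a class $\cH\subseteq[0,1]^{\cZ}$, which we always assume contains a nonzero function, define
\[
\rho(\cH,\gamma)=\inf_{\A}\ \sup_{(h,\D):\,h\in\cH}\frac{\E J(\A;h,\D)}{J^\star(h,\D)},
\qquad
\rho(\cH)=\sup_{\gamma>0}\rho(\cH,\gamma).
\]
Here $\A$ may depend on $\cH$ and on the costs. We call $\rho(\cH)$ the \emph{optimal universal constant} of $\cH$.

\section{Distribution-Aware Benchmark}\label{sec:bench}

We first recall the value of the benchmark and then turn it into a tool for lower bounds. Fix $\D$. For a bounded function $g\ge0$ with $\E g(Z)>0$, let $\tau(g)$ be the unique positive solution of
\begin{equation}\label{eq:tau}
\gamma\,\E(g(Z)-\tau)_+=\tau .
\end{equation}

\begin{theorem}[{\cite[Theorem~3.2]{DHK}}]\label{thm:bench}
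Every instance satisfies $J^\star(h,\D)=\cver/\tau(h)$. This cost is attained by verifying a fresh candidate exactly when $h(Z)>\tau(h)$.
\end{theorem}

The next lemma collects elementary properties that are implicit in \cite{DHK}.

\begin{lemma}\label{lem:tau}
We have $\tau(ag)=a\tau(g)$ for $a>0$, and $\tau(g)\le y$ whenever $\gamma\E(g(Z)-y)_+\le y$. Moreover,
\begin{equation}\label{eq:var}
\tau(g)=\max_{A\subseteq\cZ}\frac{\gamma\,\E[g(Z)\one\{Z\in A\}]}{1+\gamma\D(A)},
\end{equation}
and $A=\{g>\tau(g)\}$ attains the maximum.
\end{lemma}

Our lower bounds rest on one principle: a policy facing a random success function can do little better than a policy facing the average of those functions.

\begin{lemma}[Mixture bound]\label{lem:mix}
Let $(h_1,\D),\dots,(h_k,\D)$ be instances, let $\mu\in\Delta([k])$, and let $\bar h=\sum_i\mu_ih_i$. For every policy $\A$, the average $\sum_i\mu_i\,\E J(\A;h_i,\D)$ is at least
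\begin{enumerate}[label=(\alph*)]
\item $\cver/(2\tau(\bar h))$ in general, and
\item $(1-\varepsilon)\cver/\tau(\bar h)$ if $h_i\le\varepsilon<1$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{corollary}[Splitting bound]\label{cor:split}
Let $g_1,\dots,g_k\ge0$ be bounded functions with positive means under $\D$. If $\cH$ contains all sufficiently small positive multiples of each $g_i$, then
\[
\rho(\cH,\gamma)\ge\frac{\tau(g_1)+\dots+\tau(g_k)}{\tau(g_1+\dots+g_k)} .
\]
More generally, let $b$ be a positive functional with $b(ag)=ab(g)$ for $a>0$. Against the benchmark $\cver/b(h)$, every policy has worst-case ratio at least $\sum_ib(g_i)/\tau(\sum_ig_i)$. Both bounds apply to policies that know $\D$.
\end{corollary}

The proofs are in Appendix~\ref{app:bench}.

\section{BLOCK: An Optimal Stationary Policy}\label{sec:block}

In this section $\cZ=\R$. We start from the assumption under which ADAP was analyzed.

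\begin{assumption}\label{ass}
The success function belongs to $\Hmon$, the class of non-decreasing functions $\R\to[0,1]$.
\end{assumption}

Our policy is best-of-$N$ sampling with restarts (Algorithm~\ref{alg:block}). Its only parameter is the distribution $\nu$ of the batch size. We state its guarantees and then explain the ideas. Full proofs are in Appendix~\ref{app:block}.

\begin{algorithm}[h]
\caption{$\Block(\nu)$: Blockwise Active Search}\label{alg:block}
\begin{algorithmic}[1]
\Require a distribution $\nu$ on the positive integers
\Ensure a response with observed label $1$
\Loop
\State Draw $N\sim\nu$ and generate $N$ fresh candidates
\State Verify the one with the highest score, breaking ties uniformly at random
\If{its label is $1$} \Return it \EndIf
\State Ignore the rest of the batch from now on
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\nu_\gamma$ be the distribution on $\{\lfloor1+\gamma\rfloor,\lceil1+\gamma\rceil\}$ with mean $1+\gamma$. For all $\crew,\cver>0$ and every instance satisfying Assumption~\ref{ass},
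\[
\E J(\Block(\nu_\gamma);h,\D)\le\Bigl(2-\frac1{1+\gamma}\Bigr)J^\star(h,\D).
\]
No policy has a smaller worst-case ratio, even if it knows $\D$ and the scores take only two values. Hence
\[
\rho(\Hmon,\gamma)=2-\frac1{1+\gamma}=\frac{\crew+2\cver}{\crew+\cver},
\qquad \rho(\Hmon)=2 .
\]
\end{theorem}

Under a hard budget, the relevant quantity is the probability of finishing in time, and the best competitor depends on the budget. The next theorem handles all budgets together. Call a policy \emph{clairvoyant} if it knows $(h,\D)$ and the scores, but not the labels, of all future candidates. It must still pay to generate the candidates in order before it can verify them.

\begin{theorem}\label{thm:dom}
Let $n=1+\lfloor\gamma\rfloor$, and let $\Block(n)$ use batches of size exactly $n$. Under Assumption~\ref{ass}, for every clairvoyant policy $\pi$ and every $t\ge0$,
\[
\Pr\Bigl(J(\Block(n);h,\D)\le\bigl(1+\tfrac{\gamma}{n}\bigr)t\Bigr)\ \ge\ \Pr\bigl(J(\pi;h,\D)\le t\bigr).
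\]
The factor $1+\gamma/n$ is less than $2$. For integer $\gamma$ it equals $2-1/(1+\gamma)$ and is optimal.
\end{theorem}

A real reward model need not be monotone on every prompt. Without Assumption~\ref{ass}, a natural benchmark is the best rule that verifies exactly the scores at or above a threshold:
\[
J^{\rm thr}(h,\D)=\inf_{r\in\R}\frac{\crew+\cver\Pr(Z\ge r)}{\E[h(Z)\one\{Z\ge r\}]} .
\]
Under Assumption~\ref{ass} this equals $J^\star(h,\D)$ \cite[Appendix~D]{DHK}.

\begin{theorem}\label{thm:free}
Let $\nu_{\log}(k)=\frac{1}{k\ln(1+\gamma)}\bigl(\frac{\gamma}{1+\gamma}\bigr)^k$ for $k\ge1$. Every instance, monotone or not, satisfies
\[
\E J(\Block(\nu_{\log});h,\D)\le\bigl(1+\ln(1+\gamma)\bigr)J^{\rm thr}(h,\D).
\]
For every $\gamma>0$, no policy has a smaller worst-case ratio against $J^{\rm thr}$.
\end{theorem}

\begin{remark}
The main experiments of \cite{DHK} use $\gamma=10$. At this cost ratio, repeatedly verifying the best of $11$ samples is minimax optimal under monotonicity, with ratio $21/11$. The policy needs to store only the best candidate of the current batch. Alternatively, it can generate the whole batch in parallel.
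\end{remark}

\subsection{Main ideas behind BLOCK}

Take $\crew=1$, and suppose that $h$ equals $p$ on the top $q$ fraction of scores and $0$ elsewhere. Then $J^\star=(1+\gamma q)/(pq)$. ADAP searches over the scales of $q$ and $pq$. This search can be avoided. A geometrically distributed batch with mean $1+\gamma$ meets the top $q$ fraction with probability exactly $(1+\gamma)q/(1+\gamma q)$. One round therefore succeeds with probability $(1+\gamma)/J^\star$, whatever $p$ and $q$ are, and its expected cost is $1+2\gamma$. Concentrating the batch size around its mean only helps, and a decomposition into level sets extends the bound to all monotone $h$.

The lower bound comes from the two extremes $q=1$ and $q\to0$. Suppose a policy spends a fraction $\alpha$ of its cost on generation. Its ratio is then about $\gamma/((1+\gamma)(1-\alpha))$ in the first case and at least about $1/\alpha$ in the second. These balance at $2-1/(1+\gamma)$. Corollary~\ref{cor:split} makes this argument rigorous for adaptive policies.

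For Theorem~\ref{thm:dom}, observe that every verification takes budget away from generation. The $j$th best candidate that a competitor verifies must come from a prefix of the sample sequence, and this prefix shrinks as $j$ grows. We construct one coupling under which the $j$th best batch winner is at least as good, for all $j$ simultaneously.

\section{Learning-Theoretic View of the Optimal Ratio}\label{sec:general}

We now allow any score space and any class $\cH$. The \emph{centered star number} $\mathfrak s_0$ of a binary class is the supremum of all $m$ for which there are points $z_1,\dots,z_m$ and functions $h_1,\dots,h_m\in\cH$ with $h_i(z_j)=\one\{i=j\}$. For binary classes and $\gamma\ge1$, the optimal ratio is $\Theta(\min\{\mathfrak s_0,\gamma\})$ \cite[Theorems~6.2 and~6.3]{DHK}. For probabilistic classes, \cite[Appendix~E.1]{DHK} gives a lower bound in terms of stars whose off-diagonal values are exactly zero. A characterization must also account for small positive values, and the following definition does so.

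\begin{definition}\label{def:sigma}
For a finite nonempty $S\subseteq\cZ$ and $\eta\in(0,1]$, let $\cH_{S,\eta}=\{h\in\cH:\max_Sh\ge\eta\}$. When this set is nonempty, put
\[
v(S,\eta)=\max_{p\in\Delta(S)}\ \inf_{h\in\cH_{S,\eta}}\E_{z\sim p}h(z).
\]
The \emph{fractional star number} $\sigma(\cH)$ is the supremum of $\eta/v(S,\eta)$ over all such pairs $(S,\eta)$.
\end{definition}

The maximum is attained by upper semicontinuity, and $v(S,\eta)\ge\eta/|S|$. Taking $S=\{z\}$ and $\eta=h(z)>0$ shows that $\sigma(\cH)\ge1$. In words, if a pool contains a candidate with success probability at least $\eta$, then one verification succeeds with probability at least $\eta/\sigma(\cH)$, without knowledge of $h$. Appendix~\ref{app:related} discusses similar maximin quantities for bandits. The proofs for this section are in Appendix~\ref{app:general}.

\begin{theorem}\label{thm:lower}
For every class $\cH$ and every $\gamma>0$, we have $\rho(\cH,\gamma)\ge\frac1{40}\min\{\sigma(\cH),1+\gamma\}$.
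\end{theorem}

\subsection{Matching Upper Bound}

Call $\cH$ \emph{scale-closed} if $ah\in\cH$ for all $h\in\cH$ and $a\in(0,1]$. Such a class restricts the shape of the success function but allows prompts to be arbitrarily hard. Call $p\in\Delta(S)$ a \emph{$\kappa$-cover} of $S$ if
\[
\E_{z\sim p}h(z)\ge\frac1\kappa\max_Sh\qquad\text{for all }h\in\cH .
\]
If every finite set has a $\kappa$-cover, then $\sigma(\cH)\le\kappa$. For scale-closed classes the converse holds (Lemma~\ref{lem:cover}).

Algorithm~\ref{alg:fs} replaces the hitting sets used in \cite{DHK} with these distributions. We assume that they can be selected measurably. This is automatic for countable $\cZ$, and our examples give them explicitly.

\begin{algorithm}[h]
\caption{$\A_{\rm FS}$: Fractional-Star Active Search}\label{alg:fs}
\begin{algorithmic}[1]
\Require a class $\cH$ with $\sigma=\sigma(\cH)<\infty$, and the cost ratio $\gamma$
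\Ensure a response with observed label $1$
\State $\ell\gets\gamma+\sigma$
\For{$t=1,2,\dots$}
\If{a fresh coin with heads probability $\gamma/\ell$ lands heads}
\State Generate one candidate
\ElsIf{the pool is nonempty}
\State $S\gets$ the set of scores in the pool
\If{$\cH$ is scale-closed}
\State $p\gets$ a $\sigma$-cover of $S$
\Else
\State $\eta_t\gets\min\{1,2\ell/t\}$
\State $p\gets$ a maximizer in $v(S,\eta_t)$, or any distribution on $S$ if $\cH_{S,\eta_t}=\emptyset$
\EndIf
\State Draw $z\sim p$ and verify a pooled candidate with score $z$
\If{its label is $1$} \Return it \EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\sigma=\sigma(\cH)$. If $\sigma<\infty$, then $\A_{\rm FS}$ has competitive ratio at most $6(1+\sigma)$, and at most $1+\sigma$ when $\cH$ is scale-closed. Verifying every sample has ratio at most $1+\gamma$. Hence, for every class $\cH$,
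\[
\rho(\cH,\gamma)\le12\min\{\sigma,1+\gamma\}.
\]
\end{theorem}

For scale-closed classes, the bound $1+\sigma$ is tight up to an additive $1$, and it is often exact. Call $\cH$ \emph{open-ended} if, for every finite $S\subseteq\cZ$, some nonzero $h\in\cH$ vanishes on $S$.

\begin{theorem}\label{thm:cone}
If $\cH$ is scale-closed, then $\sigma(\cH)\le\rho(\cH)\le\sigma(\cH)+1$. If $\cH$ is also open-ended, then $\rho(\cH)=\sigma(\cH)+1$.
\end{theorem}

\begin{corollary}\label{cor:ex}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{Several reward models.} Let $\cH$ consist of the functions $\R^d\to[0,1]$ of the form $\sum_{i}\phi_i(z_i)$, with each $\phi_i$ non-negative and non-decreasing. Then $\rho(\cH)=d+1$. The same holds for the subclass in which only one $\phi_i$, with unknown index, is nonzero.
\item \textbf{Approximate monotonicity.} Let $K\ge1$, and let $\cH$ consist of the functions $\R\to[0,1]$ with $h(r)\le Kh(r')$ whenever $r\le r'$. Then $\rho(\cH)=K+1$.
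\item \textbf{Linear success models.} If every $h\in\cH$ is a linear function of a known feature map $\varphi:\cZ\to\R^d$, then $\rho(\cH)\le d+1$.
\item \textbf{Binary classes.} If $\cH$ is binary, then $\sigma(\cH)=\mathfrak s_0$ and $\rho(\cH,\gamma)\le1+\min\{\mathfrak s_0,\gamma\}$.
\end{enumerate}
\end{corollary}

\begin{remark}
In (b), a function that is positive at $r$ is positive at every $r'>r$. The class therefore contains no two-point star with zero off-diagonal values, although its optimal constant $K+1$ can be arbitrarily large. So the $\eta$-centered star number of \cite{DHK} does not characterize probabilistic classes.
\end{remark}

\section{Conclusion and Limitations}

Under monotonicity, not knowing the instance costs exactly a factor $2-1/(1+\gamma)$, and restarted best-of-$N$ sampling attains this factor. For other classes, the fractional star number determines the optimal ratio up to absolute constants. These are worst-case results, and we report no experiments; a policy that retains its pool may do better on particular prompts. As in \cite{DHK}, costs are fixed and known. The constants $1/40$ and $12$ are not optimized, and $\A_{\rm FS}$ need not be computationally efficient for an arbitrary class. We leave open the exact ratio for $d\ge2$ reward models at a fixed $\gamma$, and the best factor in Theorem~\ref{thm:dom} for non-integer $\gamma$.

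\appendix

\section{Related Work}\label{app:related}

\paragraph{Generate--rank--verify.}
The closest work is \cite{DHK}. The model, the distribution-aware benchmark, the monotonicity assumption, and the use of stars and hitting sets in this problem are all due to them. Best-of-$N$ selection is standard \cite{Cobbe}; our contribution is to show that it is exactly minimax when restarted with the right batch size. Recent work also studies adaptive batch sizes under latency costs \cite{JXF} and selection under partial verification \cite{Zhang}. Those papers have objectives other than the cost of reaching a certified response.

\paragraph{Search without a prior.}
Equation~\eqref{eq:tau} is a reservation-value equation in the sense of Weitzman \cite{Weitzman}. The accounting in \eqref{eq:mass} below follows the amortization of Kleinberg, Waggoner and Weyl \cite{KWW}. Schlag and Zapechelnyuk \cite{SZ} study prior-free sequential search with a discounted payoff objective. Balancing two kinds of cost is the idea behind rent-or-buy algorithms \cite{Karlin}, and time sharing underlies universal search and restart schedules \cite{Levin,LSZ}.

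\paragraph{Random batch sizes and stochastic dominance.}
Geometric and logarithmic numbers of repetitions appear in differentially private selection \cite{LT,PS}, where they control privacy loss. Stochastic dominance is used to compare simple rules that have extra resources with stronger benchmarks in auctions \cite{BW} and prophet inequalities \cite{Brustle}. Theorem~\ref{thm:dom} is in the same spirit.

\paragraph{Complexity measures.}
The star number is due to Hanneke and Yang \cite{HY15}, and a scale-sensitive version based on squared errors appears in \cite{Foster}. Definition~\ref{def:sigma} has the same maximin form as the maximin volume \cite{HY23} and the fractional covering number \cite{Chen}. Those quantities measure the probability of drawing a near-optimal arm. Ours measures the mean success probability relative to a level $\eta$, in the worst case over finite pools.

\section{Appendix of Section~\ref{sec:bench}}\label{app:bench}

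\begin{proof}[Proof of Lemma~\ref{lem:tau}]
The map $y\mapsto\gamma\E(g-y)_+-y$ is continuous and strictly decreasing. It is positive at $0$ and negative at $\sup g$. So $\tau=\tau(g)\in(0,\sup g)$ is well defined, and the criterion for $\tau\le y$ holds. Homogeneity follows by scaling \eqref{eq:tau}. For any set $A$,
\[
\gamma\E[g\one_A]-\gamma\tau\D(A)\le\gamma\E(g-\tau)_+=\tau,
\]
with equality for $A=\{g>\tau\}$. Rearranging gives \eqref{eq:var}.
\end{proof}

We will use the following inequality. Consider an initial part of a run that generates scores $Z_1,\dots,Z_N$ and verifies scores $W_1,\dots,W_V$. Suppose each event $\{N\ge i\}$ is determined before $Z_i$ is drawn. Since a candidate is verified at most once, with $\tau=\tau(g)$ we have
\[
\sum_{j\le V}g(W_j)\le\tau V+\sum_{i\le N}(g(Z_i)-\tau)_+ .
\]
Wald's identity and \eqref{eq:tau} give
\begin{equation}\label{eq:mass}
\E\sum_{j\le V}g(W_j)\le\tau\,\E V+\frac\tau\gamma\,\E N=\frac{\tau(g)}{\cver}\,\E[\cver V+\crew N].
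\end{equation}

Theorem~\ref{thm:bench} is stated in \cite{DHK} for real scores, so we note why it holds on any $\cZ$. A policy with finite expected cost sees exactly one label $1$. For its full run and $g=h$, the left side of \eqref{eq:mass} is therefore $1$, which gives $J^\star\ge\cver/\tau(h)$. The rule that verifies exactly the scores in $A$ has expected cost $(\crew+\cver\D(A))/\E[h\one_A]$. By \eqref{eq:var}, this equals $\cver/\tau(h)$ for $A=\{h>\tau(h)\}$.

The \emph{null run} of a policy is the run in which every verification returns $0$. Its law depends on $\D$ but not on the true success function. Let $V(t)$ be the number of verifications that it completes within total cost $t$, and let $W_1,W_2,\dots$ be the scores it verifies. A real run agrees with the null run until the first label $1$, and labels are independent given the scores. Hence
\begin{equation}\label{eq:null}
\Pr\bigl(J(\A;h,\D)>t\bigr)=\E\prod_{j\le V(t)}\bigl(1-h(W_j)\bigr).
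\end{equation}
This identity also holds for clairvoyant policies.

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Draw $I\sim\mu$ independently of the null run, and set $X_t=\sum_{j\le V(t)}h_I(W_j)$. Apply \eqref{eq:mass}, with $g=\bar h$, to the actions completed within cost $t$. This gives $\E X_t\le\lambda t$, where $\lambda=\tau(\bar h)/\cver$.

Let $F(t)=\sum_i\mu_i\Pr(J(\A;h_i,\D)>t)$. The average cost is $\int_0^\infty F(t)\,dt$. By \eqref{eq:null} and the union bound, $F(t)\ge(1-\lambda t)_+$. Integrating proves (a).

For (b), use $1-x\ge e^{-x/(1-\varepsilon)}$ for $0\le x\le\varepsilon$. With Jensen's inequality, \eqref{eq:null} gives
\[
F(t)\ge\E e^{-X_t/(1-\varepsilon)}\ge e^{-\lambda t/(1-\varepsilon)} .
\]
The integral of the right side is $(1-\varepsilon)/\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:split}]
We prove the general claim; the first claim is the case $b=\tau$. Let $B=\sum_ib(g_i)$ and $G=\sum_ig_i$. Fix $\varepsilon\in(0,1)$. Choose $a>0$ so small that each $h_i=ag_i/b(g_i)$ lies in $\cH$ and is at most $\varepsilon$. Every $h_i$ then has benchmark value $\cver/a$. With $\mu_i=b(g_i)/B$ we have $\bar h=aG/B$. By Lemma~\ref{lem:mix}(b), every policy has an index $i$ with
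\[
\E J(\A;h_i,\D)\ge(1-\varepsilon)\frac{B}{\tau(G)}\cdot\frac{\cver}{a}.
\]
Now let $\varepsilon\to0$. The distribution $\D$ is fixed throughout, so the policy may depend on it.
\end{proof}

\section{Appendix of Section~\ref{sec:block}}\label{app:block}

Let $P$ be the probability that one round of $\Block(\nu)$ succeeds. Round $i$ is reached with probability $(1-P)^{i-1}$, independently of its own batch size. Hence
\begin{equation}\label{eq:round}
\E J(\Block(\nu);h,\D)=\frac{\crew\E N+\cver}{P}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\tau=\tau(h)$ and $q_y=\Pr(h(Z)>y)$.

\medskip\noindent\textbf{Step 1: Decompose into level sets.}
Since $h$ is non-decreasing, the verified candidate maximizes $h$ in its batch. By Lemma~\ref{lem:hit} below,
\[
P=\E\max_{i\le N}h(Z_i)=\int_0^1\bigl(1-\E(1-q_y)^N\bigr)dy\ge(1+\gamma)\int_0^1\frac{q_y}{1+\gamma q_y}\,dy .
\]

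\noindent\textbf{Step 2: Compare with the benchmark.}
Let $A=\{h>\tau\}$ and $q=\D(A)$. Every $x\ge0$ satisfies $x/(1+\gamma x)\ge\min\{x,q\}/(1+\gamma q)$. Also $\min\{q_y,q\}\ge\Pr(h(Z)>y,\,Z\in A)$. Therefore, by Lemma~\ref{lem:tau},
\[
\int_0^1\frac{q_y}{1+\gamma q_y}\,dy\ge\frac{\E[h\one_A]}{1+\gamma q}=\frac\tau\gamma .
\]
So $P\ge(1+\gamma)\tau/\gamma$. The numerator of \eqref{eq:round} is $\crew(1+2\gamma)$, and we obtain
\[
\E J(\Block(\nu_\gamma);h,\D)\le\frac{1+2\gamma}{1+\gamma}\cdot\frac{\cver}{\tau}=\Bigl(2-\frac1{1+\gamma}\Bigr)J^\star(h,\D).
\]

\noindent\textbf{Step 3: Prove the lower bound.}
Let $\D$ put mass $\delta\in(0,1)$ on score $1$ and mass $1-\delta$ on score $0$. Take
\[
g_1\equiv1,\qquad g_2(r)=\frac{\one\{r\ge1\}}{\gamma\delta}.
\]
Small multiples of both functions lie in $\Hmon$. Solving \eqref{eq:tau} gives
\[
\tau(g_1)=\frac{\gamma}{1+\gamma},\qquad\tau(g_2)=\frac1{1+\gamma\delta},\qquad\tau(g_1+g_2)=1 .
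\]
By Corollary~\ref{cor:split}, every policy has worst-case ratio at least $\frac\gamma{1+\gamma}+\frac1{1+\gamma\delta}$, even if it knows $\D$. Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:hit}
If $N\sim\nu_\gamma$ and $q\in[0,1]$, then $1-\E(1-q)^N\ge(1+\gamma)q/(1+\gamma q)$.
\end{lemma}

\begin{proof}
Let $L$ be the affine function that agrees with $k\mapsto(1-q)^k$ at $\lfloor1+\gamma\rfloor$ and $\lfloor1+\gamma\rfloor+1$. By convexity, $L(k)\le(1-q)^k$ for every positive integer $k$. Let $G$ be geometric on $\{1,2,\dots\}$ with mean $1+\gamma$. Then
\[
\E(1-q)^N=L(1+\gamma)=\E L(G)\le\E(1-q)^G=\frac{1-q}{1+\gamma q}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dom}}

\begin{proof}
Rescale the costs so that $\crew=1$. Fix $t$, let $k=\lfloor t/n\rfloor$, and define
\[
N_j=kn-(j-1)(n-1)\qquad(1\le j\le k).
\]
Let $\xi_j$ be the $j$th largest of the first $N_j$ scores in the sample sequence. This is well defined because $N_j=(k-j+1)n+j-1\ge j$.

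\medskip\noindent\textbf{Step 1: Bound what the competitor can verify.}
Suppose the null run of $\pi$ completes $m$ generations and $v$ verifications within cost $t$. Since $n-1\le\gamma$, we have
\[
m+v(n-1)\le\lfloor t\rfloor\le kn+n-1 .
\]
As $m\ge v$, this forces $v\le k$. It also gives $m\le N_j$ for every $1\le j\le v$. So the $j$th largest verified score is at most $\xi_j$. By \eqref{eq:null} and monotonicity,
\[
\Pr(J(\pi;h,\D)>t)\ge\E\prod_{j=1}^k\bigl(1-h(\xi_j)\bigr).
\]

\noindent\textbf{Step 2: Compare with the batch winners.}
Let $M_1,\dots,M_k$ be the maxima of $k$ independent batches of size $n$. By Lemma~\ref{lem:couple} below, the last expectation is at least $\E\prod_{j}(1-h(M_j))$. This is the probability that the first $k$ rounds of $\Block(n)$ all fail. Those rounds cost $k(n+\gamma)\le(1+\gamma/n)t$ in total, which proves the inequality. When $k=0$, all products are empty and the same argument applies.

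\medskip\noindent\textbf{Step 3: Optimality.}
A guarantee of this form with factor $c$ implies, by integrating over $t$, an expected-cost ratio of at most $c$. For integer $\gamma$, Theorem~\ref{thm:main} therefore rules out any $c<1+\gamma/n$.
\end{proof}

\begin{lemma}\label{lem:couple}
With the notation above, there is a coupling of $(\xi_1,\dots,\xi_k)$ and $(M_1,\dots,M_k)$ under which the $j$th largest of $M_1,\dots,M_k$ is at least $\xi_j$ for all $j\in[k]$.
\end{lemma}

\begin{proof}
Scores can be generated by applying the non-decreasing quantile function of $\D$ to uniform variables. So it suffices to treat i.i.d.\ uniform values $U_1,\dots,U_{kn}$.

Consider the following elimination procedure, starting from $I_1=[kn]$. At stage $j$, let $i_j\in I_j$ be the index of the largest value in $I_j$, and record $X_j=U_{i_j}$. Form $I_{j+1}$ by deleting $i_j$ and $n-1$ other indices. These indices are chosen by a rule that depends only on $i_1,\dots,i_j$.

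The law of $(X_1,\dots,X_k)$ does not depend on the rule. Indeed, conditioning i.i.d.\ uniform values on the position and value of their maximum leaves the others i.i.d.\ uniform below that maximum. By induction, given $(i_1,X_1,\dots,i_j,X_j)$, the $(k-j)n$ values indexed by $I_{j+1}$ are i.i.d.\ uniform on $[0,X_j]$. This determines the conditional law of $X_{j+1}$.

We apply this to two rules. The first splits $[kn]$ into $k$ consecutive blocks of size $n$ and deletes the block containing $i_j$. It records the block maxima in decreasing order.

The second rule deletes the $n-1$ largest \emph{indices} in $I_j\setminus\{i_j\}$. By induction, $I_j$ then consists of the $(k-j+1)n$ smallest elements of $[kn]\setminus\{i_1,\dots,i_{j-1}\}$. Since $N_j=(k-j+1)n+j-1$, we have $I_j\subseteq[N_j]$, and exactly $j-1$ elements of $[N_j]$ lie outside $I_j$. Thus at least one of the $j$ largest among $U_1,\dots,U_{N_j}$ has its index in $I_j$, and $X_j\ge\xi_j$.

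Under the second rule, $(X_j)_j$ therefore dominates $(\xi_j)_j$ and has the law of the sorted block maxima. Permuting it uniformly at random gives $(M_1,\dots,M_k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

\begin{proof}
Let $\beta=\gamma/(1+\gamma)$ and $L=\ln(1+\gamma)$. Then $\nu_{\log}(k)=\beta^k/(kL)$ is a probability distribution with mean $\gamma/L$. Define
\[
b(g)=\sup_{r}\frac{\gamma\,\E[g(Z)\one\{Z\ge r\}]}{1+\gamma\Pr(Z\ge r)},
\]
so that $J^{\rm thr}(h,\D)=\cver/b(h)$.

\medskip\noindent\textbf{Upper bound.}
Give each candidate the rank $U=\D((Z,\infty))+\zeta\,\D(\{Z\})$, where $\zeta$ is an independent uniform variable on $[0,1]$. Then $U$ is uniform on $[0,1]$. Selecting the smallest rank in a batch selects the highest score, with ties broken uniformly. Hence
\[
P=\sum_{k\ge1}\frac{\beta^k}{kL}\,k\,\E\bigl[h(Z)(1-U)^{k-1}\bigr]=\frac\gamma L\,\E\frac{h(Z)}{1+\gamma U}.
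\]
On the event $\{Z\ge r\}$ we have $U\le\D([r,\infty))$. Restricting the expectation to this event and optimizing over $r$ gives $P\ge b(h)/L$. By \eqref{eq:round}, the expected cost is at most
\[
\Bigl(\frac{\crew\gamma}{L}+\cver\Bigr)\frac{L}{b(h)}=(1+L)\,J^{\rm thr}(h,\D).
\]

\noindent\textbf{Lower bound.}
Let $\D$ be uniform on $m$ scores $r_1>\dots>r_m$. Set $g_j=a_j\one_{\{r_j\}}$, where $a_1=1+m/\gamma$ and $a_j=1$ for $j\ge2$. Then $\tau(\sum_jg_j)=1$ by \eqref{eq:tau}, and $b(g_j)=\gamma a_j/(m+\gamma j)$. By Corollary~\ref{cor:split}, every policy has worst-case ratio at least
\[
\frac{m}{m+\gamma}+\frac1m\sum_{j=1}^m\frac{\gamma}{1+\gamma j/m}.
\]
As $m\to\infty$, this tends to $1+\ln(1+\gamma)$.
\end{proof}

\section{Appendix of Section~\ref{sec:general}}\label{app:general}

Write $\sigma=\sigma(\cH)$. The two auxiliary lemmas used below are proved at the end of this appendix.

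\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\rho(\cH,\gamma)\ge1$, we may assume $\sigma>1$. Fix $s\in[1,\sigma)$, and take $S,\eta,\mu$ from Lemma~\ref{lem:dual}.

\medskip\noindent\textbf{Step 1: Restrict to one scale.}
Group the functions in the support of $\mu$ by the integer $j\ge0$ for which $\max_Sh\in[2^j\eta,2^{j+1}\eta)$. Some group $j$ has mass at least $2^{-j-1}$. Condition $\mu$ on this group, and put $\theta=2^j\eta$. Now $\theta\le\max_Sh<2\theta$ on the support of $\mu$, and
\[
\E_{h\sim\mu}h(z)\le2\theta/s\qquad\text{for all }z\in S .
\]

\noindent\textbf{Step 2: Extract an approximate star.}
Let $m=\min\{s,1+\gamma\}$ and $n=\lceil m/2\rceil$. Since $m\ge1$, we have $m/2\le n\le m$. Draw $f_1,\dots,f_{2n}$ independently from $\mu$, and let $z_j$ maximize $f_j$ on $S$, with a fixed tie-breaking rule. Put $X_j=\sum_{i\ne j}f_i(z_j)$. For $i\neq j$, the function $f_i$ is independent of $z_j$, so $\E X_j\le4n\theta/m$.

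Fix an outcome with $\sum_jX_j\le8n^2\theta/m$. At least $n$ indices satisfy $X_j\le8n\theta/m$. Keep $n$ of them and relabel them $1,\dots,n$. Let $\D$ be the law of $z_I$ for $I$ uniform on $[n]$, and let $\bar h=\frac1n\sum_{i\le n}f_i$. On the support of $\D$,
\[
\bar h\le2\theta\Bigl(\frac1n+\frac4m\Bigr).
\]

\noindent\textbf{Step 3: Apply the mixture bound.}
Each set $\{f_i\ge\theta\}$ has mass at least $1/n$. So \eqref{eq:var} gives
\[
\tau(f_i)\ge\frac{\gamma\theta}{n+\gamma},\qquad\tau(\bar h)\le\frac{2\gamma\theta}{1+\gamma}\Bigl(\frac1n+\frac4m\Bigr).
\]
Put $x=n/m\in[\frac12,1]$, and note that $(n+\gamma)/(1+\gamma)\le1+x$. By Lemma~\ref{lem:mix}(a), every policy has an instance $(f_i,\D)$ on which its ratio is at least
\[
\frac{\tau(f_i)}{2\tau(\bar h)}\ge\frac{m}{4(1+x)(1/x+4)}=\frac{m}{4(5+1/x+4x)}\ge\frac m{40}.
\]
Finally, let $s\uparrow\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

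\begin{proof}
Fix an instance with $h\in\cH$, and write $\tau=\tau(h)<1$. Verifying every sample costs $(\crew+\cver)/\E h$ in expectation. Since $\tau\le\gamma\E h$ by \eqref{eq:tau}, this is at most $(1+\gamma)J^\star$.

Now suppose $\sigma<\infty$, and let $T$ be the step at which $\A_{\rm FS}$ stops. Given the past, a step costs at most $(\gamma\crew+\sigma\cver)/\ell=(1+\sigma)\cver/\ell$ in expectation. Hence
\[
\E J(\A_{\rm FS};h,\D)\le(1+\sigma)\,\frac{\tau\,\E T}{\ell}\,J^\star(h,\D).
\]
It suffices to show that $\E T\le\ell/\tau$ for scale-closed classes and that $\E T\le6\ell/\tau$ otherwise. The last claim of the theorem then follows from $\sigma\ge1$. Let $M$ be the largest value of $h$ in the current pool, with $M=0$ for an empty pool.

\medskip\noindent\textbf{Scale-closed classes.}
Define the potential $\Phi=1-(M-\tau)_+$ while the policy runs, and $\Phi=0$ once it stops. Then $\Phi\in[0,1]$, and generation never increases $\Phi$. We claim that each step before stopping decreases $\Phi$ by at least $\tau/\ell$ in conditional expectation.

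If $M\le\tau$, then $\Phi=1$, so verification cannot increase $\Phi$. Generation has probability $\gamma/\ell$ and decreases $\Phi$ by $\E(h-\tau)_+=\tau/\gamma$ in expectation. This proves the claim in this case.

If $M>\tau$, then $\Phi=1-M+\tau$. Since $M\Phi-\tau=(1-M)(M-\tau)\ge0$, we have $\Phi\ge\tau/M$. Fix $z^*\in S$ with $h(z^*)=M$. After verifying score $z^*$, the expected potential is at most $1-M$, a decrease of at least $\tau$. After verifying a score $z\ne z^*$, the potential is $0$ with probability $h(z)$ and is otherwise unchanged. The expected decrease is then $h(z)\Phi$. In both cases, verifying $z$ decreases $\Phi$ by at least $\tau h(z)/M$ in expectation. Because $p$ is a $\sigma$-cover, the average over $z\sim p$ is at least $\tau/\sigma$. Verification has probability $\sigma/\ell$, and the claim follows.

Summing over the first $m$ steps gives $(\tau/\ell)\,\E\min\{T,m\}\le1$. So $\E T\le\ell/\tau$.

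\medskip\noindent\textbf{Other classes.}
Call a step $t\le T$ \emph{poor} if $M\le\tau$ at its start, and \emph{rich} otherwise.

We first bound the number of poor steps. Regard each label as drawn, unseen, when its candidate is generated. Call a poor step \emph{decisive} if it generates a candidate with $h(Z)>\tau$ and label $1$. Such a candidate stays in the pool until the policy stops, so no later step is poor. There is therefore at most one decisive step. Given the past, a poor step is decisive with probability
\[
\frac\gamma\ell\,\E[h\one\{h>\tau\}]\ge\frac\gamma\ell\,\E(h-\tau)_+=\frac\tau\ell .
\]
So the expected number of poor steps is at most $\ell/\tau$.

Let $t_0=2\ell/\tau$. At a rich step $t\ge t_0$ we have $\eta_t=2\ell/t\le\tau<M$, so $h\in\cH_{S,\eta_t}$. Given the observed history, this step succeeds with probability at least $(\sigma/\ell)(\eta_t/\sigma)=2/t$. For every positive integer $m$, it follows that
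\begin{align*}
\E\min\{T,m\}&\ge\sum_{t\le m}t\Pr(T=t)\ge2\sum_{t_0\le t\le m}\Pr(T\ge t\text{ and step $t$ is rich})\\
&\ge2\Bigl(\E\min\{T,m\}-t_0-\frac\ell\tau\Bigr).
\end{align*}
Rearranging gives $\E\min\{T,m\}\le6\ell/\tau$. Now let $m\to\infty$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:cone} and Corollary~\ref{cor:ex}}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
The upper bound is part of Theorem~\ref{thm:upper}. For the lower bounds, fix $s\in(0,\sigma)$ and take $S,\eta,\mu$ from Lemma~\ref{lem:dual}. Let $h_1,\dots,h_k$ be the support of $\mu$, and put $g_i=s\mu(h_i)h_i/\eta$. Small multiples of each $g_i$ lie in $\cH$, and
\[
\sum_{i=1}^kg_i\le1\ \text{ on }S,\qquad\sum_{i=1}^k\max_Sg_i\ge s .
\]

Let $\D$ be uniform on $S$. By Lemma~\ref{lem:tau}, $\tau(\sum_ig_i)\le1$ and $\tau(g_i)\ge\frac{\gamma}{|S|+\gamma}\max_Sg_i$. Applying Corollary~\ref{cor:split} and letting $\gamma\to\infty$ gives $\rho(\cH)\ge s$.

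Now suppose $\cH$ is open-ended. Choose $h_0\in\cH$ vanishing on $S$ and a point $z_0$ with $h_0(z_0)>0$. For $\gamma>1$, let $\D$ put mass $\gamma^{-2}$ on $z_0$ and spread the rest uniformly over $S$. Set
\[
g_0=\frac{\gamma h_0}{h_0(z_0)},\qquad G=\sum_{i=0}^kg_i,\qquad C=\sum_{i=1}^kg_i(z_0).
\]
The constant $C$ does not depend on $\gamma$. With $y=1+C/\gamma$, we have $G\le y$ on $S$, so
\[
\gamma\,\E(G-y)_+\le\gamma\cdot\gamma^{-2}(\gamma+C)=y .
\]
Hence $\tau(G)\le1+C/\gamma$. By \eqref{eq:var}, $\tau(g_0)\ge\gamma/(1+\gamma)$, and $\liminf_{\gamma\to\infty}\tau(g_i)\ge\max_Sg_i$ for $i\ge1$. Corollary~\ref{cor:split} now gives $\rho(\cH)\ge s+1$. In both cases, let $s\uparrow\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
A centered star on a set $S$ of $m$ points has $v(S,1)\le1/m$, so it forces $\sigma\ge m$. The classes in (a) and (b) are scale-closed. They are also open-ended, since they contain indicators of arbitrarily high thresholds. By Theorem~\ref{thm:cone}, it is enough to compute $\sigma$ for them.

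(a) Given $S$, let $z^{(i)}\in S$ maximize coordinate $i$. Then
\[
\sum_ih(z^{(i)})\ge\sum_i\phi_i(z^{(i)}_i)\ge\max_Sh ,
\]
so $z^{(I)}$ with $I$ uniform on $[d]$ gives a $d$-cover. The standard basis vectors and the functions $\one\{z_i\ge1\}$ form a centered star of size $d$ in both classes. Thus $\sigma=d$.

(b) The point mass on the highest score is a $K$-cover, so $\sigma\le K$. For the converse, take $S=[m]$ and
\[
h_j(r)=\one\{r=j\}+K^{-1}\one\{r>j\}\qquad(j\in[m]).
\]
These functions lie in $\cH_{S,1}$. Let $p$ attain $v=v(S,1)$, and put $T_j=p(\{j,\dots,m\})$ and $T_{m+1}=0$. The inequality $\E_ph_j\ge v$ reads $T_j\ge v+(1-1/K)T_{j+1}$. Therefore $1=T_1\ge v\sum_{i=0}^{m-1}(1-1/K)^i$. Since $\sigma\ge1/v$, letting $m\to\infty$ gives $\sigma\ge K$.

(c) We may enlarge $\cH$ to be scale-closed. We use a barycentric spanner \cite{AK}. If $\varphi$ vanishes on $S$, any distribution is a cover. Otherwise, choose $z_1,\dots,z_r\in S$, with $r\le d$, whose features form a basis of the span of $\varphi(S)$ with the largest absolute determinant. By Cramer's rule, each $\varphi(z)$ with $z\in S$ is a combination of this basis with coefficients in $[-1,1]$. As $h$ is linear in $\varphi$ and non-negative, $\max_Sh\le\sum_ih(z_i)$. So the uniform distribution on $z_1,\dots,z_r$ is a $d$-cover, and Theorem~\ref{thm:upper} applies.

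(d) We saw above that $\sigma\ge\mathfrak s_0$. For the converse, we use the hitting-set argument of \cite{DHK}. Let $Q\subseteq S$ be an inclusion-minimal set that meets every nonempty set $\{z\in S:h(z)=1\}$ with $h\in\cH$. If $Q$ is empty, any distribution is a cover. Otherwise, by minimality, each $z\in Q$ is the only positive point in $Q$ of some $h\in\cH$. Hence $|Q|\le\mathfrak s_0$, and the uniform distribution on $Q$ is an $\mathfrak s_0$-cover. It remains one for the scale-closed class $\{ah:h\in\cH,\ 0<a\le1\}$. Applying Theorem~\ref{thm:upper} to this larger class gives the bound on $\rho(\cH,\gamma)$.
\end{proof}

\begin{lemma}\label{lem:dual}
If $0<s<\sigma$, then there are a finite set $S$, a level $\eta\in(0,1]$, and a finitely supported distribution $\mu$ on $\cH_{S,\eta}$ such that $\E_{h\sim\mu}h(z)\le\eta/s$ for all $z\in S$.
\end{lemma}

\begin{proof}
Choose $(S,\eta)$ with $v(S,\eta)<\eta/s$. The open sets $\{p:\E_ph<\eta/s\}$, for $h\in\cH_{S,\eta}$, cover the compact simplex $\Delta(S)$, so finitely many of them do. Consider the matrix game between $S$ and these finitely many functions, with payoff $h(z)$. Its value is at most $\eta/s$. The minimax theorem provides $\mu$.
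\end{proof}

\begin{lemma}\label{lem:cover}
If $\cH$ is scale-closed and $\sigma<\infty$, then every finite nonempty $S$ has a $\sigma$-cover.
\end{lemma}

\begin{proof}
If every $h\in\cH$ vanishes on $S$, any distribution works. Otherwise, for all small $\eta$, let $p_\eta$ attain $v(S,\eta)\ge\eta/\sigma$. Let $p$ be a limit of $p_\eta$ along a sequence $\eta\to0$. Take $h\in\cH$ with $M=\max_Sh>0$. For $\eta\le M$, the function $(\eta/M)h$ lies in $\cH_{S,\eta}$, so $\E_{p_\eta}h\ge M/\sigma$. Passing to the limit gives $\E_ph\ge M/\sigma$.
\end{proof}

\end{document}
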